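# Dimension-Free Greedy Guarantees on All Complex Homogeneous Atomic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse maximization of a restricted strongly concave, restricted smooth function over atoms that may be arbitrarily coherent. Suppose the atomic set is the highest weight orbit of an irreducible representation of a compact connected group. We prove that every combination $x$ of $r$ atoms has atomic norm at most $\exp(r^C)\|x\|$, where $C$ is an absolute constant. The bound does not depend on the group, the representation or the separation of the atoms. It covers complex tensors of every order and symmetry type, Slater determinants and fermionic Gaussian states. We deduce weak submodularity, and we show that greedy selection attains a $1-\varepsilon$ fraction of the best $r$-sparse value in a dimension-free number of steps. Conversely, every other orbit of a compact connected group loses weak submodularity under tensor powers, already for $r=2$.

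## 1 Background and Definitions

Greedy algorithms for sparse vectors and low-rank matrices have guarantees that depend on the sparsity but not on the ambient dimension [5, 9, 14]. Zhang and Negahban [20] sought such guarantees for general atomic sets. We identify a geometric condition that provides them with no incoherence assumption. Throughout, $V$ is a finite-dimensional complex Hilbert space, with inner product linear in the second argument.

**Definition 1.1 (Atomic Sets)** *An atomic set is a compact set $\mathcal A$ of unit vectors that spans $V$ and is closed under multiplication by phases. A vector is $r$-sparse if it is a linear combination of at most $r$ atoms. The atomic norm and its dual are*
$$\|x\|_{\mathcal A}=\inf\Big\{\sum|c_i| : x=\sum c_ia_i,\ a_i\in\mathcal A\Big\},\qquad \|y\|_*=\max_{a\in\mathcal A}|\langle y,a\rangle|.$$

The problem is to maximize a differentiable function $f:V\to\mathbb R$ over $r$-sparse vectors.

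**Definition 1.2 (Restricted Strong Concavity and Smoothness [9])** *Let $R(x,y)=f(y)-f(x)-\mathrm{Re}\langle\nabla f(x),y-x\rangle$. We assume that $R(x,y)\le-\frac{m_k}2\|y-x\|^2$ when $x,y$ lie in a common span of $k$ atoms, and that $R(x,y)\ge-\frac{\tilde M_1}2\|y-x\|^2$ when $y-x$ is a multiple of an atom.*

**Definition 1.3 (Submodularity Ratio)** *For a finite set $L$ of atoms, let $B^{(L)}$ maximize $f$ on $\mathrm{span}(L)$, and put $g(L)=f(B^{(L)})-f(0)$. Omitting zero denominators, define*
$$\gamma_r=\inf_{|L\cup S|\le r}\ \frac{\sup_{a\in\mathcal A}g(L\cup\{a\})-g(L)}{g(L\cup S)-g(L)}.$$

The ratio of Das and Kempe [5] uses only the atoms of $S$ in its numerator. That version degenerates on continuous atomic sets, where two nearly equal atoms can be useless separately and useful together. A greedy step searches all of $\mathcal A$, so Definition 1.3 is the relevant one. It is governed by the following quantity.

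**Definition 1.4 (Cancellation Constant)** *Let $\kappa_r(\mathcal A)$ be the supremum of $\|x\|_{\mathcal A}/\|x\|$ over nonzero $r$-sparse $x$.*

By duality, $\kappa_r$ is the best constant in $\|P_{\mathrm{span}(S)}y\|\le\kappa_r\|y\|_*$ for $|S|\le r$. For the objectives $f(x)=-\|x-y\|^2$ and $L=\emptyset$, the worst ratio is therefore exactly $\kappa_r^{-2}$.

For matrices, the singular value decomposition gives $\kappa_r\le\sqrt r$. The analysis in [20] treats nearly orthogonal atoms. In general, however, a sparse vector may need huge coefficients that almost cancel [6]. Zhang [19] introduced the sparse atomic condition number $\theta_r=\inf\|x\|_*/\|x\|$, taken over $r$-sparse $x$, and found it dimension-free for coordinates, groups and rank-one matrices. An upper bound on $\kappa_r$ is stronger, since $\theta_r\ge1/\kappa_r$. For tensors of order $p$, passing to the Tucker core gives $\kappa_r\le r^{(p-1)/2}$, and Eisenmann and Uschmajew [8] determined $\theta_2$ in the real case.

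We replace incoherence by symmetry.

**Condition 1.5 (Highest Weight Condition)** *There are a compact connected Lie group $K$, an irreducible unitary representation of $K$ on $V$, and a unit highest weight vector $v$, such that $\mathcal A$ is the orbit $Kv$ up to phases.*

These are exactly the atomic sets whose image in projective space is a connected complex manifold with transitive unitary symmetry [15]. Examples include:

- rank-one tensors and symmetric powers $u^{\otimes p}$;
- Slater determinants $u_1\wedge\dots\wedge u_p$;
- the corresponding atoms for every Young diagram;
- pure fermionic Gaussian states of a fixed parity;
- all tensor products of the above.

Low-rank unfoldings are not available in this generality. A single Slater determinant already has an unfolding of rank $\binom p{\lfloor p/2\rfloor}$.

**Our Contributions:** First, we prove that $\kappa_r\le\exp(r^C)$ under Condition 1.5 (Theorem 3.1). We know of no earlier bound depending only on $r$ for this class, or even for Slater determinants. Second, we show that the condition is necessary among orbits of compact connected groups, if the bound is to survive tensor powers (Theorem 3.4). Third, we derive a multiplicative greedy guarantee (Theorem 4.1), which persists when $\mathcal A$ is replaced by a net of absolute constant mesh (Theorem 4.2).

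## 2 Technical Lemmas

We will realize every atom as a fermionic Gaussian vector, so we first recall some standard facts [2, 4].

Let $\mathcal M$ be a complex Hilbert space of dimension $2n$ with a conjugation $u\mapsto\bar u$. Its elements act on a Fock space $\mathcal F$ of dimension $2^n$, with $u^*=\bar u$ and $u^*u'+u'u^*=\langle u,u'\rangle$. A nonzero $x\in\mathcal F$ is *Gaussian* if $\mathcal L_x=\{u:ux=0\}$ has dimension $n$. In that case $\mathcal L_x^\perp=\overline{\mathcal L_x}$.

Let $P_x$ be the orthogonal projection onto $\mathcal L_x$, and let $(u_a)$ be an orthonormal basis of $\mathcal L_x$. Define
$$d(x,x')=\|P_x-P_{x'}\|_F,\qquad N_x=\sum_au_a^*u_a,\qquad n_x(\psi)=\langle\psi,N_x\psi\rangle^{1/2}.$$

- **(G1)** $N_x$ has integer spectrum and kernel $\mathbb Cx$. For $u\in\mathcal L_x$ we have $u^2=0$ and $N_xu=u(N_x-1)$.
- **(G2)** If $u^2=0$ and $ux\neq0$, then $ux$ is Gaussian, and $\mathcal L_{ux}$ shares a hyperplane with $\mathcal L_x$. Hence $d(ux,x)\le\sqrt2$, and applying $u$ changes pairwise distances by less than $3$.
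- **(G3)** Let $v,x$ be Gaussian with $\|v\|=\langle v,x\rangle=1$. Then $\mathcal L_x$ is the graph of a map $A:\mathcal L_v\to\mathcal L_v^\perp$, and $\|x\|^2=\det(1+A^*A)^{1/2}$. We extend $A$ by zero to $\mathcal M$.
- **(G4)** In the spin representation, $X\in\mathfrak{so}(\mathcal M)$ acts on $\mathcal F$ by a quadratic expression in vectors from the range of $X$. For unit Gaussian $x$ we have $\langle x,Xx\rangle=\frac12\mathrm{tr}(XP_x)$ and $\mathcal L_{e^Xx}=e^X\mathcal L_x$.
- **(G5)** If $\mathcal M=\bigoplus\mathcal M_\ell$, then $\mathcal F=\bigotimes\mathcal F_\ell$. Gaussian vectors have definite parity, and a product of Gaussian vectors is Gaussian, with $\mathcal L=\bigoplus\mathcal L_\ell$.

We will use two triangle inequalities:
$$|n_x(\psi)-n_{x'}(\psi)|\le d(x,x')\|\psi\|,\qquad n_x(\psi)+n_{x'}(\psi)\ge\tfrac1{\sqrt2}\,d(x,x')\|\psi\|.\tag{2.1}$$
To prove them, take $\|\psi\|=1$ and define $0\preceq\Gamma\preceq1$ by $\langle u,\Gamma u\rangle=\|u\psi\|^2$. Since $\|u\psi\|^2+\|\bar u\psi\|^2=\|u\|^2$,
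$$n_x(\psi)=\|\Gamma^{1/2}P_x\|_F=\|(1-\Gamma)^{1/2}(1-P_x)\|_F.$$
The first inequality follows at once. For the second, insert $\Gamma+(1-\Gamma)$ between the factors of $P_x(1-P_{x'})$, whose Frobenius norm is $d(x,x')/\sqrt2$.

**Lemma 2.1 (Few Excitations)** *If $x_1,\dots,x_r$ are Gaussian with pairwise distances at most $D$, then $n_{x_1}(\psi)\le r(D+3r)\|\psi\|$ for every $\psi$ in their span.*

**Proof of Lemma 2.1:** Let $T(r,D)$ be the best constant, so that $T(1,D)=0$. Take a unit $\psi$ with $t=n_{x_1}(\psi)>0$, and write $N=N_{x_1}=\sum u_a^*u_a$. By (G1),
$$\sum_a\|u_a\psi\|^2=t^2,\qquad\sum_an_{x_1}(u_a\psi)^2=\langle\psi,N(N-1)\psi\rangle\ge t^2(t^2-1).$$
So some nonzero $\varphi=u_a\psi$ has $n_{x_1}(\varphi)\ge(t-1)\|\varphi\|$.

This $\varphi$ lies in the span of the nonzero vectors $u_ax_j$, $j\ge2$. By (G2), these have pairwise distances at most $D+3$ and lie within $D+\sqrt2$ of $x_1$. Then (2.1) gives $T(r,D)\le D+3+T(r-1,D+3)$, and the claim follows by induction. ■

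No assumption on the coefficients was needed, because $u_a$ removes one term exactly. The same device separates distant clusters. For $\psi=\sum c_jx_j$, write $\psi_I=\sum_{j\in I}c_jx_j$.

**Lemma 2.2 (Separation)** *Let $x_1,\dots,x_r$ be Gaussian. Suppose those indexed by $I$ have pairwise distances at most $3r^2$, and distance at least $3r$ from all the others. Then $\|\psi_I\|\le b^{r(r+3)}\|\psi\|$, where $b=9r^3$.*

**Proof of Lemma 2.2:** Put $R=3r^2+3r$. We induct over configurations of $p\le r$ vectors in which $I$ has diameter at most $R-3p$ and distance at least $3p$ from its complement. There is nothing to prove if $I$ or its complement is empty.

Fix $i\in I$, and choose $j\notin I$ maximizing $d=d(x_i,x_j)$. Any $u\in\mathcal L_{x_j}$ kills $x_j$ and, by (G2), produces an admissible configuration with fewer vectors. Let $\Lambda$ be the bound for those configurations. Summing $\|u\psi_I\|^2\le\Lambda^2\|u\psi\|^2$ over an orthonormal basis of $\mathcal L_{x_j}$, and applying Lemma 2.1 with diameter $2d+2R$, gives
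$$n_{x_j}(\psi_I)\le\Lambda\,n_{x_j}(\psi)\le\Lambda(2rd+2b)\|\psi\|.\tag{2.2}$$

Suppose first that $|I|=1$. Then $n_{x_j}(\psi_I)\ge d\|\psi_I\|/\sqrt2$ by (2.1). Since $d\ge6$, each step of the induction loses a factor of at most $b$. The bound for singletons is thus $b^r$.

For general $I$ there are two cases.

- If $d\ge4b$, then (2.1) and Lemma 2.1 give $n_{x_j}(\psi_I)\ge(d/\sqrt2-b)\|\psi_I\|$. The loss in (2.2) is at most $6r$.
- If $d<4b$, apply the singleton bound to $\{j\}$ inside $I\cup\{j\}$. It shows that the sine of the angle between $x_j$ and $\psi_I$ is at least $b^{-r}$. By (G1), $n_{x_j}(\psi_I)\ge b^{-r}\|\psi_I\|$. The loss is at most $b^{r+3}$.

There are at most $r$ steps. ■

Within one cluster, only a few modes can be heavily occupied. Isolating such modes is familiar from impurity models [3]. Here we use it to show that the remaining coordinates of the atoms act boundedly on their span.

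**Lemma 2.3 (Bounded Coordinates)** *Let $x_1=v,x_2,\dots,x_r$ be linearly independent products of Gaussian vectors in $\bigotimes\mathcal F_\ell$. Suppose that $\langle v,x_j\rangle=1$ for all $j$, and let $A_j$ be the maps from (G3). Suppose also that $n_v(\psi)^2\le m\|\psi\|^2$ on $W=\mathrm{span}(x_j)$.*

*Then we can declare at most $2rm$ factors heavy and the others light, and find $\zeta_j\in\mathcal E:=\bigoplus\mathrm{End}(\mathcal M_\ell)$, such that:*

1. *$\zeta_1=0$, $\zeta_j=A_j$ on the light factors, and $\mathrm{rank}(A_j-\zeta_j)\le2r^2m$;*
2. *$\|\sum c_j\zeta_j\otimes x_j\|\le\sqrt{2m}\,\|\sum c_jx_j\|$ for all coefficients $c_j$, where $\mathcal E$ carries the Frobenius norm.*

**Proof of Lemma 2.3:** Let $e_1,\dots,e_r$ be an orthonormal basis of $W$. On $\mathcal L_v^\perp$, consider the Hermitian form $Q(w)=\sum_i\|w^*e_i\|^2$. Its trace is $\sum_in_v(e_i)^2\le rm$. It is block diagonal in $\ell$, because all vectors of $W$ have the same parity in each factor.

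Let $E$ be the span of the eigenvectors of $Q$ with eigenvalue above $1/2$, so that $\dim E\le2rm$. Call a factor heavy if it meets $E$ nontrivially. For $w_1,\dots,w_r\in\mathcal L_v^\perp\ominus E$, anticommutation and Cauchy–Schwarz give
$$\Big\|\sum_iw_ie_i\Big\|^2=\sum_i\|w_i\|^2-\sum_{i,l}\langle w_l^*e_i,w_i^*e_l\rangle\ge\sum_i\big(\|w_i\|^2-Q(w_i)\big)\ge\frac12\Big\|\sum_iw_i\otimes e_i\Big\|^2.\tag{2.3}$$

Let $\mathcal L'=\{u\in\mathcal L_v:A_ju\perp E\text{ for all }j\}$, and put $\zeta_j=A_jP_{\mathcal L'}$. The space $\mathcal L'$ splits over the factors, contains the light part of $\mathcal L_v$, and has codimension at most $r\dim E$ in $\mathcal L_v$. This proves 1.

For $u\in\mathcal L'$ and $\psi=\sum c_jx_j$, we have $u\psi=-\sum c_j(A_ju)x_j$. Hence (2.3) gives $\|\sum c_jA_ju\otimes x_j\|^2\le2\|u\psi\|^2$. Summing over an orthonormal basis of $\mathcal L'$ proves 2. ■

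The last lemma is an elementary functional calculus. Bounds for commuting matrices that depend on their size, but not on their number, appear in the work of Hartz, Richter and Shalit [11].

**Lemma 2.4 (Split or Expand)** *Let $x_1,\dots,x_r$ be a basis of $W$, and let $\zeta_1=0,\zeta_2,\dots,\zeta_r\in\mathcal E$. Suppose that $\|\sum c_j\zeta_j\otimes x_j\|\le B\|\psi\|$ for all $\psi=\sum c_jx_j$. Let $0<\eta\le1\le B$ and $\varepsilon=\eta/(4r^2)$.*

1. *If some $\|\zeta_j\|>\varepsilon$, then there is a nonempty proper subset $I$ with $\|\psi_I\|\le(6rB/\varepsilon)^r\|\psi\|$.*
2. *Otherwise, every holomorphic $\Phi:\{\|\zeta\|<\eta\}\to W^*$ satisfies*
$$\Big|\sum_jc_j\Phi(\zeta_j)(x_j)\Big|\le2(2B/\varepsilon)^r\,\|\psi\|\,\sup\|\Phi\|.$$

**Proof of Lemma 2.4:** For a unit $e\in\mathcal E$, the operator $D_e:x_j\mapsto\langle e,\zeta_j\rangle x_j$ has norm at most $B$.

In case 1, take $e=\zeta_j/\|\zeta_j\|$. The real parts of the eigenvalues of $D_e$ have a gap of length at least $\varepsilon/r$. Cut the disc $|z|\le2B$ vertically through the middle of this gap. On the boundary of either piece,
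$$\|(z-D_e)^{-1}\|\le\frac{\|z-D_e\|^{r-1}}{|\det(z-D_e)|}\le(3B)^{r-1}(2r/\varepsilon)^r.$$
Integrating along that boundary bounds the spectral projection $\psi\mapsto\psi_I$.

In case 2, choose orthonormal coordinates on $\mathrm{span}(\zeta_j)$, with associated operators $D_1,D_2,\dots$. In the Gram–Schmidt basis of $x_1,\dots,x_r$, each $D_i$ is a diagonal matrix of norm at most $\varepsilon$ plus a strictly upper triangular matrix of norm at most $2B$. Products with $r$ strictly triangular factors vanish. Thus $\|D^\alpha\|\le(2\varepsilon)^{|\alpha|}(2B/\varepsilon)^r$ for every multi-index $\alpha$.

By Cauchy's estimates, the Taylor coefficients of $\Phi$ satisfy $\|\Phi_\alpha\|\le(\sqrt r/\eta)^{|\alpha|}\sup\|\Phi\|$. The sum to be bounded equals $\sum_\alpha\Phi_\alpha(D^\alpha\psi)$. There are at most $r^k$ multi-indices of degree $k$, and $2\varepsilon r^{3/2}/\eta\le1/2$, so the claim follows. ■

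## 3 Main Theorem: A Universal Submodularity Ratio Bound

**Theorem 3.1 (Universal Bound)** *There is an absolute constant $C$ such that every atomic set satisfying Condition 1.5 has*
$$\kappa_r(\mathcal A)\le\exp(r^C)\qquad\text{for all }r\ge1.$$
*Consequently, if $m_r>0$, then $\gamma_r\ge\exp(-2r^C)\,m_r/\tilde M_1$.*

The plan is as follows. Either a sparse vector splits stably into sparser pieces, or we can move its atoms, holomorphically in their bounded coordinates, into one subspace whose dimension is bounded in terms of $r$. Below, $c$, $C$ and all implied constants are absolute. We use standard facts on representations from [10].

**A Gaussian model.** The center of $K$ acts by phases, so we may take $K$ semisimple and simply connected. Let $\mathfrak g$ be its complexified Lie algebra. The complexified group maps atoms to multiples of atoms.

Normalize the invariant form $(\cdot,\cdot)$ so that the long roots of each simple factor have squared length $2$. We use this form to identify weights with elements of the Cartan subalgebra, and we put $\|X\|_{\mathfrak g}^2=(X,X^*)$.

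Each fundamental weight of a simple factor is the weight of a Gaussian highest weight vector. In the table, $\mathcal D$ is the defining representation of a classical factor.

| Fundamental weight $\omega$ | $\mathcal M$ | Gaussian vector |
|---|---|---|
| classical, not spin | $\mathcal D\oplus\mathcal D^*$ | $e_1\wedge\dots\wedge e_k\in\bigwedge\mathcal D$ |
| spin | $\mathcal D$, or $\mathcal D\oplus\mathbb C$ if $\dim\mathcal D$ is odd | the highest weight pure spinor |
| exceptional | $V_\omega\oplus V_\omega^*$ | the highest weight vector of $\bigwedge^1V_\omega$ |

Write the highest weight of $V$ as a sum $\lambda=\sum_\ell\omega_\ell$ of fundamental weights, with repetitions, and take one factor $\mathcal M_\ell$ for each term. The product $v$ of the listed vectors generates a copy of $V$ in $\mathcal F$. By (G4) and (G5), every atom is now a product of Gaussian vectors.

On each $\mathcal M_\ell$ we have $\|X\|_F\le C\|X\|_{\mathfrak g}$, and every fundamental weight acts with eigenvalues in $[-C,C]$. Both facts are immediate for the classical types, and there are only finitely many exceptional cases.

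Let $P=P_v$. Let $\mathfrak n$ be the sum of the root spaces $\mathfrak g_{-\alpha}$ with $(\alpha,\lambda)>0$. The vectors $\sigma v$ with $\sigma\in\exp\mathfrak n$ satisfy $\langle v,\sigma v\rangle=1$, and they are dense among atoms up to scaling. Since $\mathfrak n^*$ kills $v$, it preserves $\mathcal L_v$, and so $\mathfrak n$ preserves $\mathcal L_v^\perp$. The map in (G3) for $\sigma v$ is therefore
$$A(\sigma)=\sigma P\sigma^{-1}-P.$$

Suppose now that at most $s$ factors are declared heavy, where $s\ge1$. We use the subscripts $0$ and $1$ for the light and heavy parts:
$$\mathcal M=\mathcal M_0\oplus\mathcal M_1,\qquad v=v_0\otimes v_1,\qquad\lambda=\mu+\nu.$$
Split $\mathfrak n=\mathfrak n_0\oplus\mathfrak n_1$ according as $(\alpha,\mu)>0$ or $(\alpha,\mu)=0$. Then $\mathfrak n_0$ is an ideal of $\mathfrak n$, $\mathfrak n_1$ is a subalgebra, and both $\mathfrak n_1$ and $\mathfrak n_1^*$ kill $v_0$.

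Put $H=6\nu$. The eigenvalues of $\mathrm{ad}\,H$ are integers, and they are negative on $\mathfrak n_1$. Fix an integer $q=O(s)$ that bounds their absolute values, and also the differences between eigenvalues of $H$ on $\mathcal M_1$.

**Lemma 3.2 (Lifting Coordinates to the Group)** *There is a holomorphic map $h:\{\zeta\in\mathcal E:\|\zeta\|<c/s\}\to\exp\mathfrak n$ with the following properties.*

1. *Let $\sigma\in\exp\mathfrak n$. Suppose that $\zeta=A(\sigma)$ on $\mathcal M_0$ and $\mathrm{rank}(A(\sigma)-\zeta)\le\rho$, where $\rho\ge1$. Then $\tau=h(\zeta)^{-1}\sigma$ lies in $\exp\mathfrak n_1$, and $\tau-1$ has rank $O(s^4\rho)$ on $\mathcal M_1$.*
2. *If $a=v_0\otimes a_1$ is an atom, then $\|h(\zeta)a\|$ and $\|(h(\zeta)^{-1})^*a\|$ are at most $6e^{d(a,v)}$.*

**Proof of Lemma 3.2:** Every $\sigma\in\exp\mathfrak n$ factors as $e^Z\sigma'$ with $Z\in\mathfrak n_0$ and $\sigma'\in\exp\mathfrak n_1$. We recover $Z$ exactly and $\sigma'$ up to low rank.

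*Step 1: the light factors.* On $\mathcal M_0$, the element $\sigma'$ commutes with $P$. So there $A(\sigma)$ equals
$$\Theta(Z):=\sum_{k\ge1}\frac1{k!}(\mathrm{ad}\,Z)^kP\,\Big|_{\mathcal M_0}.$$
For $Z\in\mathfrak n_0$, let $|Z|$ be the Frobenius norm of $[Z,P]$ on $\mathcal M_0$. Write $Z=\sum Z_\alpha$ with $Z_\alpha\in\mathfrak g_{-\alpha}$. Expanding (G3) to second order gives
$$|Z|^2=2\|Zv_0\|^2=2\sum_\alpha(\alpha,\mu)\|Z_\alpha\|_{\mathfrak g}^2\ge\tfrac23\|Z\|_{\mathfrak g}^2.$$
The operator norm of $Z$ on $\mathcal M$ is thus $O(|Z|)$. It follows that $\|\Theta(Z)-[Z,P]\|_F\le C|Z|^2$ on $\mathcal M_0$ for $|Z|\le1$.

Embed $\mathfrak n_0$ isometrically in $\mathcal E$ by $Z\mapsto[Z,P]|_{\mathcal M_0}$, and let $\pi$ be the orthogonal projection onto it. By Cauchy's estimates, $\pi\Theta-\mathrm{id}$ is $\frac12$-Lipschitz on a ball $|Z|\le4\eta_0$, where $\eta_0$ is a small absolute constant. For $\|\zeta\|<\eta_0$, the equation $\pi\Theta(Z)=\pi\zeta$ therefore has a unique solution $Z(\zeta)$ in this ball. It is holomorphic in $\zeta$, and $|Z(\zeta)|\le2\|\zeta\|$.

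We check that every $Z\in\mathfrak n_0$ with $\|\Theta(Z)\|_F<\eta_0$ lies in this ball. Put $Z_t=\mathrm{Ad}(e^{t\mu})Z$, which tends to $0$ as $t\to\infty$. The operator $\Theta(Z)$ is a sum of eigenvectors of the self-adjoint map $\mathrm{ad}\,\mu$ with negative eigenvalues. Hence $\|\Theta(Z_t)\|_F<\eta_0$ for all $t\ge0$. So $|Z_t|$ never lies in $(2\eta_0,4\eta_0]$, and continuity gives $|Z|\le2\eta_0$. Under the hypotheses of part 1, we conclude that $Z(\zeta)=Z$.

*Step 2: the heavy factors.* Define $J:\mathcal E\to\mathfrak g$ by $(J(T),X)=3\,\mathrm{tr}_{\mathcal M_1}(TX)$ for all $X\in\mathfrak g$. This map is equivariant, has norm $O(\sqrt s)$, and satisfies $J(P)=H$ by (G4). Let $Y(T)$ be the orthogonal projection of $J(T)$ onto $\mathfrak n_1$.

We have $\mathrm{Ad}(\sigma)H=H+J(A(\sigma))$, and $\mathrm{Ad}(\sigma)H\equiv\mathrm{Ad}(\sigma')H$ modulo $\mathfrak n_0$. Therefore
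$$Y(A(\sigma))=\mathrm{Ad}(\sigma')H-H.\tag{3.1}$$

For $Y\in\mathfrak n_1$, the curve $Y_t=\mathrm{Ad}(t^{-H})Y$ is a polynomial in $t$ with no constant term. Define $\phi_t(Y)\in\exp\mathfrak n_1$ by
$$\dot\phi_t=t^{-1}Y_t\,\phi_t,\qquad\phi_0=1.$$
It is holomorphic in $Y$, and uniqueness of solutions gives $\phi_t=t^{-H}\phi_1t^H$. By (3.1), the curve $t^{-H}\sigma't^H$ solves this equation for $Y=Y(A(\sigma))$. Hence $\sigma'=\phi_1(Y(A(\sigma)))$. We set
$$h(\zeta)=e^{Z(\zeta)}\,\phi_1(Y(\zeta)).$$

*Step 3: the rank bound.* We claim that if $T\in\mathcal E$ has rank at most $\rho$, then $Y(T)$ has rank $O(s^3\rho)$ on $\mathcal M_1$. The exceptional summands of $\mathcal M_1$ have total dimension $O(s)$, so consider a classical simple factor.

On its defining representation $\mathcal D$, the matrix $J(T)$ is a combination of blocks of $T$ and their transposes, plus a scalar in type $A$. Apart from the scalar, it has rank $O(\rho)$. Projection onto $\mathfrak n_1$ keeps the entries $(i,j)$ with $\mu_i=\mu_j$ and $\nu_i<\nu_j$, where $\mu_i,\nu_i$ are the diagonal entries of $\mu,\nu$. In particular, it removes the scalar.

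Order the weight basis in the standard way, swapping the two middle vectors in type $D$ if necessary, so that $\mu_i$ is monotone. Each fundamental weight changes value at most three times along this basis. Thus $\nu_i$ changes value at most $3s$ times, and the retained entries form $O(s^2)$ rectangles. Since $\mathcal M_1$ contains at most $2s$ defining representations or their duals, the claim follows.

Now put $Y=Y(A(\sigma))$, $Y'=Y(\zeta)$ and $\tau_t=\phi_t(Y')^{-1}\phi_t(Y)$. By Steps 1 and 2, $\tau_1=\tau$. On $\mathcal M_1$, the curve $\tau_t=t^{-H}\tau t^H$ is a polynomial of degree at most $q$. Its derivative
$$\dot\tau_t=t^{-1}\phi_t(Y')^{-1}(Y_t-Y'_t)\,\phi_t(Y)$$
has rank $O(s^3\rho)$ for $t>0$. By interpolation, $\tau-1=\int_0^1\dot\tau_t\,dt$ is a combination of $q$ such values. This proves part 1.

*Step 4: the norm bound.* On the light factors, $(h^{-1})^*$ fixes $v_0$, and (G3) gives $\|hv_0\|=\|e^{Z(\zeta)}v_0\|\le2$.

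By construction, $h$ is the endpoint of a path $\dot h_t=X_th_t$ starting at $1$, with $X_t\in\mathfrak n$. On $\mathcal M_1$,
$$\int\|X_t\|_F\,dt\le C\sqrt s\,\big(\|Y(\zeta)\|_{\mathfrak g}+\|Z(\zeta)\|_{\mathfrak g}\big)\le Cs\|\zeta\|\le1,$$
provided $c$ is small. The projection $P_t=P_{h_ta_1}$ moves with speed at most $2\|X_t\|_F$. So it stays within $d(a,v)+2$ of $P_{v_1}$. Since $\mathrm{tr}(X_tP_{v_1})=0$, (G4) gives
$$\frac d{dt}\log\|h_ta_1\|=\tfrac12\mathrm{Re}\,\mathrm{tr}\big(X_t(P_t-P_{v_1})\big)\le\tfrac12\|X_t\|_F\,(d(a,v)+2).$$
Integrating bounds $\|ha\|$. The same argument with $-X_t^*$ bounds $\|(h^{-1})^*a\|$. ■

**Lemma 3.3 (A Small Representation)** *Let $\tau_1,\dots,\tau_r\in\exp\mathfrak n_1$, where each $\tau_j-1$ has rank at most $\rho'$ on $\mathcal M_1$. Put $\Delta=2rq\rho'$. Then all the vectors $\tau_jv$ lie in a subspace $V'\subseteq V$ of dimension at most $2^\Delta$, and*
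$$P_{V'}=\dim V'\cdot\mathbb E[aa^*]$$
*for a random atom $a=v_0\otimes a_1$ with $d(a,v)\le\sqrt{2\Delta}$.*

**Proof of Lemma 3.3:** Each $R_j=\log\tau_j$ has rank at most $\rho'$ on $\mathcal M_1$. Its homogeneous components under $\mathrm{ad}\,H$ are combinations of the $q$ conjugates $\mathrm{Ad}(t^{-H})R_j$, $t=1,\dots,q$. So on $\mathcal M_1$, the ranges of all these components and their adjoints lie in one conjugation-invariant subspace $U$ of dimension at most $\Delta$.

Let $\mathfrak s\subseteq\mathfrak g$ be the Lie algebra generated by these components and their adjoints. It is closed under adjoints, is graded by $\mathrm{ad}\,H$, commutes with $\mu$, and kills $v_0$. Let $V'$ be the $\mathfrak s$-module generated by $v$. It contains each $\tau_jv$. By (G4), it lies in $v_0\otimes\mathrm{Cl}(U)v_1$, where $\mathrm{Cl}(U)$ is the algebra generated by $U$. Hence $\dim V'\le2^\Delta$.

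The positive part $\mathfrak s_+$ kills $v$, and the degree-zero part scales it. Therefore $V'=\mathbb Cv\oplus\mathfrak s_-V'$, and only multiples of $v$ are killed by $\mathfrak s_+=\mathfrak s_-^*$. Every $\mathfrak s$-endomorphism of $V'$ is then a scalar, so $V'$ is irreducible.

Let $K'\subseteq K$ be the closed subgroup generated by the skew-adjoint elements of $\mathfrak s$, and let $a$ be Haar distributed on $K'v$. Schur's lemma gives the formula for $P_{V'}$. The group $K'$ fixes $v_0$ and acts trivially on $\mathcal M_1\ominus U$. So $P_a-P$ has rank at most $2\Delta$ and operator norm at most $1$. ■

**Proof of Theorem 3.1:** We induct on $r$, starting from $\kappa_1=1$. Let $\psi=\sum_{j\le r}c_jx_j$, where the $x_j$ are multiples of atoms. We may assume that they are linearly independent. By symmetry and continuity of both norms, we may also assume that $x_1=v$ and $x_j=\sigma_jv$ with $\sigma_j\in\exp\mathfrak n$.

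Say that $\psi$ *splits* if $\|\psi_I\|\le\exp(Cr^3)\|\psi\|$ for some nonempty proper subset $I$. In that case, writing $\psi=\psi_I+(\psi-\psi_I)$ gives
$$\|\psi\|_{\mathcal A}\le\exp(O(r^3))\,\kappa_{r-1}\|\psi\|.$$

Assume that $\psi$ does not split. Join two of the $x_j$ when their distance is below $3r$. Each component of this graph has diameter at most $3r^2$ in the metric $d$, so Lemma 2.2 shows that the graph is connected. By Lemma 2.1, the hypothesis of Lemma 2.3 holds with $m=36r^6$.

We obtain at most $s=72r^7$ heavy factors and operators $\zeta_j$, with rank bound $\rho=72r^8$ and norm bound $B=O(r^3)$. Apply Lemma 2.4 with the radius $\eta=c/s$ from Lemma 3.2. Since $\psi$ does not split, case 2 holds, and every $\zeta_j$ lies in the domain of $h$.

By Lemma 3.2, the elements $\tau_j=h(\zeta_j)^{-1}\sigma_j$ satisfy the hypothesis of Lemma 3.3, with $\Delta=O(rs^5\rho)=O(r^{44})$. Fix $y\in V$ with $\|y\|_*\le1$. Define a holomorphic family of linear functionals by
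$$\Phi(\zeta)(\varphi)=\big\langle y,\ h(\zeta)P_{V'}h(\zeta)^{-1}\varphi\big\rangle.$$
Because $h(\zeta_j)^{-1}x_j=\tau_jv$ lies in $V'$, we have $\Phi(\zeta_j)(x_j)=\langle y,x_j\rangle$.

The vector $h(\zeta)a$ is a multiple of an atom, so $|\langle y,h(\zeta)a\rangle|\le\|h(\zeta)a\|$. Lemmas 3.2 and 3.3 now give
$$\|\Phi(\zeta)\|\le2^\Delta\,\mathbb E\Big[\|h(\zeta)a\|\,\|(h(\zeta)^{-1})^*a\|\Big]\le36\cdot2^\Delta e^{2\sqrt{2\Delta}}.$$
Case 2 of Lemma 2.4 yields $|\langle y,\psi\rangle|\le\exp(O(r^{44}))\|\psi\|$. Taking the supremum over $y$ bounds $\|\psi\|_{\mathcal A}$. Altogether,
$$\kappa_r\le\max\big\{\exp(O(r^3))\,\kappa_{r-1},\ \exp(O(r^{44}))\big\},$$
which proves the first assertion.

For the second, let $y=\nabla f(B^{(L)})$ and $z=B^{(L\cup S)}-B^{(L)}$. Since $z$ is $r$-sparse, strong concavity gives
$$g(L\cup S)-g(L)\le\kappa_r\|y\|_*\|z\|-\frac{m_r}2\|z\|^2\le\frac{\kappa_r^2\|y\|_*^2}{2m_r}.$$
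On the other hand, a line search along an atom $a$ gives, by smoothness,
$$g(L\cup\{a\})-g(L)\ge\frac{|\langle y,a\rangle|^2}{2\tilde M_1}.\tag{3.2}$$
Maximizing over $a$ shows that $\gamma_r\ge m_r/(\tilde M_1\kappa_r^2)$. ■

The complex structure cannot be dropped. Write $\mathcal A^{\otimes p}=\{a_1\otimes\dots\otimes a_p:a_i\in\mathcal A\}$.

**Theorem 3.4 (Converse)** *Let $\mathcal A$ be, up to phases, an orbit of a compact connected group of unitaries. Exactly one of the following holds.*

1. *Condition 1.5 holds, and $\kappa_r(\mathcal A^{\otimes p})\le\exp(r^C)$ for all $r$ and $p$.*
2. *There is $c_{\mathcal A}>0$ such that $\kappa_2(\mathcal A^{\otimes p})\ge c_{\mathcal A}\sqrt p$ for all $p$.*

**Proof of Theorem 3.4:** Let $T$ be the real tangent space of the cone $\mathbb C\mathcal A$ at an atom $a$. It contains $\mathbb Ca$.

Suppose that $T$ is a complex subspace. In projective space, the orbit of the compact group is then open and closed in the orbit of its complexification, so the two coincide. By Borel's fixed point theorem, this orbit contains a highest weight vector, as in [15]. Thus Condition 1.5 holds for $\mathcal A$. It also holds for $\mathcal A^{\otimes p}$, with the product group, and Theorem 3.1 applies.

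Otherwise, choose a unit $t\in T$ with $t\perp a$ and $it\notin T$. Let $w$ be the component of $it$ that is real-orthogonal to $T$. Then $w\perp a$ and $\langle w,t\rangle\ne0$. For small $\delta>0$, the point of the cone nearest to $y=a+\delta w$ is $a$, by the tubular neighborhood theorem. Hence $\|y\|_*=1$, and so $\|y^{\otimes p}\|_*=1$.

The tangent vector
$$z=\sum_{j=1}^pa^{\otimes(j-1)}\otimes t\otimes a^{\otimes(p-j)}$$
is a limit of $2$-sparse difference quotients. It satisfies $\|z\|=\sqrt p$ and $|\langle y^{\otimes p},z\rangle|=p\,\delta\,|\langle w,t\rangle|$, which gives alternative 2. ■

The real unit sphere falls under alternative 2. So for real rank-one tensors, no lower bound on the submodularity ratio can be independent of the order.

Homogeneity cannot be dropped either. Take the normalized vectors $(z^2,\delta zw,w^2)\in\mathbb C^3$ as atoms. Then $e_2$ is a limit of $2$-sparse vectors and $\|e_2\|_*\le\delta$, so $\kappa_2\ge1/\delta$.

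## 4 Greedy Algorithms and Approximation Guarantees

We assume two oracles. The first computes $B^{(L)}$, which is a concave maximization over a subspace. The second, $\mathtt{LMO}(\beta,y)$, returns an atom $a$ with $|\langle y,a\rangle|\ge\beta\|y\|_*$. Unlike the oracle in [20], it places no incoherence constraint on the new atom.

### 4.1 Iterative Selection

**Algorithm 1** Greedy$(\mathcal A,k,\beta)$

> $L_0\leftarrow\emptyset$
>
> **for** $t=0,\dots,k-1$: $\quad L_{t+1}\leftarrow L_t\cup\{\mathtt{LMO}(\beta,\nabla f(B^{(L_t)}))\}$
>
> **return** $L_k$ and $B^{(L_k)}$

**Theorem 4.1 (Approximation Guarantee)** *Assume Condition 1.5 and $m_{k+r}>0$. For every set $L^*$ of at most $r$ atoms,*
$$g(L_k)\ge\Big(1-\frac1{1+kw}\Big)g(L^*),\qquad w=\frac{\beta^2m_r}{4\tilde M_1}\exp(-2r^C).$$

Thus $\lceil1/(w\varepsilon)\rceil$ steps attain a $1-\varepsilon$ fraction of the $r$-sparse supremum, even when that supremum is not attained. Iterating the submodularity ratio would bring in $\kappa_{k+r}$. We avoid this by using the standard recursion for comparators of bounded $\ell^1$ norm [1, 17].

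**Proof of Theorem 4.1:** Write $B^*=B^{(L^*)}$, and assume that $g(L^*)>0$. The gradient at $B^*$ is orthogonal to $B^*$, so strong concavity gives $\|B^*\|^2\le2g(L^*)/m_r$.

Put $y_t=\nabla f(B^{(L_t)})$ and $e_t=1-g(L_t)/g(L^*)$. The sequence $e_t$ is nonincreasing, so we may assume that $e_k>0$. Since $y_t$ is orthogonal to $B^{(L_t)}$, concavity gives
$$e_t\,g(L^*)\le\mathrm{Re}\langle y_t,B^*\rangle\le\|y_t\|_*\,\kappa_r\sqrt{2g(L^*)/m_r}.$$
Together with (3.2) and Theorem 3.1, this yields $e_{t+1}\le e_t-we_t^2$. Hence $1/e_{t+1}\ge1/e_t+w$. Since $e_0=1$, the theorem follows. ■

### 4.2 Selection from a Finite Net

Zhang and Negahban [20] proposed replacing $\mathcal A$ by a net whose mesh shrinks with $r$. Under Condition 1.5, a single mesh works for every $r$ and every atomic set.

**Theorem 4.2 (Discretization)** *There is an absolute $\varepsilon_0>0$ such that, under Condition 1.5, maximizing over any Euclidean $\varepsilon_0$-net $\mathcal A'\subseteq\mathcal A$ implements $\mathtt{LMO}(1/2,\cdot)$.*

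**Proof of Theorem 4.2:** Let $a$ attain $\|y\|_*$, and choose $a'\in\mathcal A'$ within $\varepsilon_0$ of $a$. The difference is $2$-sparse, so $|\langle y,a-a'\rangle|\le\kappa_2\varepsilon_0\|y\|_*$. Take $\varepsilon_0=\frac12\exp(-2^C)$. ■

## 5 Applications

**Antisymmetric tensors.** Consider fitting an antisymmetric function of $p$ particles by $r$ Slater determinants whose orbitals need not be mutually orthogonal. Restricting to the $rp$ orbitals in use gives only $\kappa_r\le\binom{rp}p^{1/2}$, which is exponential in $p$. Theorem 4.1 shows that adding one determinant at a time competes with the best such fit, after a number of steps independent of both $p$ and the orbital basis.

**Gaussian rank and extent.** For fermionic Gaussian states of a fixed parity, sparsity is called Gaussian rank. For a unit vector $\psi$, the quantities $\|\psi\|_{\mathcal A}^2$ and $\|\psi\|_*^2$ are its Gaussian extent and fidelity [7]. By Theorem 3.1, every state of Gaussian rank $r$ has extent at most $\exp(2r^C)$ and fidelity at least $\exp(-2r^C)$, on any number of modes. Recent rank lower bounds [16, 18] are far stronger for tensor products of non-Gaussian states, whereas ours applies to arbitrary states. For stabilizer states, a fidelity bound in terms of rank appears in [13].

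**Degenerate decompositions.** By continuity, the atomic norm bound holds for limits of $r$-sparse vectors. The diverging coefficients of [6] can therefore always be removed by using more atoms, at a total weight of at most $\exp(r^C)\|x\|$.

**Unions.** Taking an orthogonal union of atomic sets costs at most a factor $\sqrt r$ in $\kappa_r$, by Cauchy–Schwarz. Our guarantees thus also cover complex coordinate sparsity, group sparsity, and mixtures of all the models above.

## 6 Discussion

On complex homogeneous atomic sets, restricted strong concavity and smoothness yield dimension-free greedy guarantees without incoherence. Among orbits of compact connected groups, these are the only sets for which weak submodularity is uniform over tensor powers.

The results have two limitations. First, they count oracle calls, and the linear oracle is NP-hard already for tensors [12]. Second, we have not determined the growth in $r$. The matrix bound $\sqrt r$ does not hold universally. Indeed, the normalized symmetrization of $e_2\otimes e_1^{\otimes(p-1)}$ has border rank $2$ and spectral norm tending to $e^{-1/2}$ [8]. Its tensor powers force any universal bound to be at least $r^{0.72}$ when $r$ is a power of two. We leave open whether a polynomial bound holds throughout Condition 1.5.
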